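# The Per-Transition Oracle Complexity of Policy Evaluation with Smooth Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy evaluation with a smooth nonlinear approximator is a finite-sum primal-dual problem over $m$ transitions. Wai, Hong, Yang, Wang and Tang showed that $O(m/\epsilon)$ gradient calls suffice to make its squared gradient at most $\epsilon$. We determine how far this bound can be improved. If the trajectory has irreversibility at most $\eta$, the optimal number of calls is

$$
\tilde\Theta\Big(\min\{m,\tfrac1\epsilon\}+\min\big\{m^{2/3}\epsilon^{-1/3},(\tfrac m\epsilon)^{3/7},\epsilon^{-3/4}\big\}+\min\big\{\tfrac{\sqrt m\,\eta^3}{\epsilon}+(\tfrac{m\eta^3}{\epsilon})^{3/4},\ \eta^3\epsilon^{-3/2}\big\}\Big).
$$

This holds for unconstrained parameters, bounded rewards, and bounded approximators with three bounded derivatives. The inverse strong concavity modulus must be a sufficiently large fixed power of $\log(1/\epsilon)$, and $m$ must be at least such a power. The lower bound covers all randomized algorithms, and its instances are genuine policy evaluation problems.

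## 1 Introduction

Policy evaluation estimates the value function of a fixed policy from observed transitions. With a nonlinear approximator, a standard goal is a stationary point of the mean squared projected Bellman error (MSPBE) [2]. Wai et al. [1] wrote this as a nonconvex–strongly-concave finite sum and proved an $O(m/\epsilon)$ bound for their nPD-VR algorithm. For general well-conditioned finite sums of this type, the optimal cost is now known to be about $m+\sqrt m/\epsilon$ [6, 7, 8, 9].

The general lower bounds do not apply to policy evaluation. Each component is built from a value approximator, and strong concavity limits the number of parameters. Moreover, the mean temporal difference (TD) update is almost a gradient field when the trajectory is almost reversible. We ask what the optimal cost is once this structure is taken into account.

**Contributions.** We prove a lower bound (Theorem 1) and an upper bound (Theorem 2) that match up to logarithms in $m$, $\epsilon$ and $\eta$ jointly, under the conditions in the abstract. For $\eta=0$ there are four regimes.

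| Trajectory length | Optimal number of calls, up to logarithms |
|---|---|
| $m\le\epsilon^{-2/5}$ | $m^{2/3}\epsilon^{-1/3}$ |
| $\epsilon^{-2/5}\le m\le\epsilon^{-3/4}$ | $(m/\epsilon)^{3/7}$ |
| $\epsilon^{-3/4}\le m\le\epsilon^{-1}$ | $m$ |
| $m\ge\epsilon^{-1}$ | $1/\epsilon$ |

Thus $\tilde O(m)$ calls reach accuracy $m^{-4/3}$, and this exponent cannot be improved. For constant $\eta$ and $m\le1/\epsilon$, the bound of [1] can be improved by $\sqrt m$ and no more.

The exponent $3/7$ and the term $(m\eta^3/\epsilon)^{3/4}$ come from the cost of tracking the dual variable. An instance can hide its descent directions in the *value* of the mean TD update. Once $m>\eta^3/\epsilon$, this is more costly for the algorithm than hiding them in the Jacobian.

**Related Work.** Zhou [8] gives near-tight bounds for general nonconvex–strongly-concave finite sums under averaged smoothness, for zero-respecting algorithms. Ollivier [4] showed that TD is a gradient method for reversible policies, and Brandfonbrener and Bruna [5] studied departures from reversibility. Our irreversible instance adapts the rotating example of Tsitsiklis and Van Roy [3].

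Our hard functions use gated chains as in Carmon et al. [10], and hide directions in component averages as in Peng et al. [9]. Low-dimensional hard instances for a single function appear in [11, 12]. We give a separate construction because we need a bounded finite sum with a specific multiscale form. The cost $a^{-3}$ of reaching gradient norm $a$ with stochastic second-order information is due to Arjevani et al. [13].

The algorithm combines recursive estimators [14], Hessian-corrected estimators and trust-region steps [15, 16], and Gauss–Newton steps [17]. Variance-reduced Gauss–Newton methods are studied in [18].

**Notation.** Dropping a component index denotes the average over that index. In the lower bound, $\epsilon$ is sufficiently small and $\Lambda\ge1$ denotes a factor bounded by an absolute power of $\log(1/\epsilon)$, which may change between occurrences. We write $x\lesssim y$ for $x\le\Lambda y$.

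## 2 Policy Evaluation with Nonlinear Function Approximation

We observe states $s_1,\dots,s_{m+1}$ and rewards $r_1,\dots,r_m$, with discount factor $\gamma\in[0,1)$. For an approximator $V_\theta$ with $\theta\in\mathbb R^d$, put $g_\theta=\nabla_\theta V_\theta$ and

$$
b_i(\theta)=\big(r_i+\gamma V_\theta(s_{i+1})-V_\theta(s_i)\big)g_\theta(s_i),\qquad G_i(\theta)=g_\theta(s_i)g_\theta(s_i)^\top .
$$

The problem of [1] is

$$
\min_\theta\max_w\ \mathcal L(\theta,w)=\frac1m\sum_{i=1}^m\mathcal L_i(\theta,w),\qquad \mathcal L_i=\langle w,b_i(\theta)\rangle-\tfrac12w^\top G_i(\theta)w. \tag{1}
$$

The inner maximum is the MSPBE $J=\frac12\|G^{-1/2}b\|^2$. A pair $(\theta,w)$ is *$\epsilon$-stationary* if $\|\nabla_\theta\mathcal L\|^2+\|\nabla_w\mathcal L\|^2\le\epsilon$.

Differentiation gives $b=-\nabla\Phi+\Xi$, where

$$
\begin{aligned}
\Phi(\theta)&=\frac1m\sum_i\Big[\tfrac12V_\theta(s_i)^2-r_iV_\theta(s_i)-\tfrac\gamma2V_\theta(s_i)V_\theta(s_{i+1})\Big],\\
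\Xi(\theta)&=\frac{\gamma}{2m}\sum_i\big[V_\theta(s_{i+1})g_\theta(s_i)-V_\theta(s_i)g_\theta(s_{i+1})\big].
\end{aligned}\tag{2}
$$

**Assumption 1.** We have $|r_i|\le1$ and $\|\nabla_\theta^jV_\theta(s)\|\le1$ for $j=0,1,2,3$ and all $\theta,s$.

**Assumption 2.** We have $G(\theta)\succeq\mu I$ for all $\theta$.

**Assumption 3.** We have $\|\Xi(\theta)\|\le\eta$ for all $\theta$, where $0\le\eta\le\gamma$.

Assumption 1 makes each $\mathcal L_i$ smooth for bounded $w$. Assumption 2 is the strong concavity condition of [1], and taking traces shows that $d\le1/\mu$. Assumption 3 always holds with $\eta=\gamma$. It holds with $\eta=0$ if every transition occurs as often as its reverse.

A *gradient call* returns $\nabla\mathcal L_i(\theta,w)$. A *state query* returns $V_\theta(s)$ and all its derivatives at a chosen $(\theta,s)$. In the lower bound, the trajectory and rewards are given for free, so two state queries simulate a gradient call.

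## 3 Main Results

For $0\le a\le1$, let $M_a=\min\{m,a/\epsilon\}$ and define

$$
N_1(a)=\min\{m^{3/4}a^{-3/2},a^{-3}\},\qquad N_2(a)=\sqrt{M_a}\,\frac{a^3}\epsilon+\Big(\frac{M_aa^3}\epsilon\Big)^{3/4},
$$

$$
N_0=\min\{m^{2/3}\epsilon^{-1/3},(m/\epsilon)^{3/7},\epsilon^{-3/4}\},\qquad N^\star=\min\{m,1/\epsilon\}+N_0+N_2(\eta).
$$

The quantity $N^\star$ is within a factor of two of the expression in the abstract.

**Theorem 1.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $m\ge\log^C(1/\epsilon)$, $0<\mu\le\log^{-C}(1/\epsilon)$ and $0\le\eta\le\gamma<1$. Suppose a randomized algorithm finds an $\epsilon$-stationary pair with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then it makes at least $N^\star/\log^C(1/\epsilon)$ state queries in the worst case.*

*If one coordinate of $\theta$ may be constrained to an interval, and stationarity uses the projected gradient, then $\min\{\sqrt m/\epsilon,\epsilon^{-3/2}\}/\log^C(1/\epsilon)$ queries are necessary even when $\eta=0$.*

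**Theorem 2.** *Under Assumptions 1–3, let $\theta$ be unconstrained and $\epsilon\in(0,1]$. There is an algorithm that, given $\mu$ and $\eta$, finds an $\epsilon$-stationary pair with probability at least $2/3$ using $C\mu^{-C}\log(2/\epsilon)\,N^\star$ gradient calls, for an absolute constant $C$.*

The second part of Theorem 1 shows that Theorem 2 cannot be extended to the constrained problems allowed in [1]. We do not determine the optimal power of $1/\mu$, or the complexity when $\mu$ stays fixed as $\epsilon\to0$.

### 3.1 Key Lemmas and Proof Outline

The algorithm first descends $\Phi$ until $\|b\|$ is of order $a\ge\eta$, at cost $N_1(a)$. It then solves a least-squares problem with residual of order $a$, at cost $N_2(a)$. The lower bound builds an instance on which every algorithm must pay one of these two costs.

We start with a hard finite sum in low dimension. A *query* to a family of functions specifies a point and an index $i$. It returns all derivatives at that point of every displayed constituent of the $i$-th function.

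**Lemma 1.** *Let $n,T$ be powers of two with $nT\le\epsilon^{-2}$, let $K=\log_2(2T)$, and let $\kappa\in(0,1]$. There is a random family of smooth functions*

$$
h_i=\sum_{k=0}^Kh^{[k]}+\kappa\langle A,B_i\rangle,\qquad i=1,\dots,n,
$$

*with all dimensions at most $\log^3(1/\epsilon)$, such that for $0\le j\le3$,*

$$
\|\nabla^jh^{[k]}\|\lesssim T\kappa^{-j},\quad\|\nabla^jA\|\lesssim\kappa^{-j},\quad\|\nabla^jB_i\|\lesssim\sqrt n,\quad\|\nabla^jB\|\lesssim1. \tag{3}
$$

*If $\kappa=1$, then also $\|\nabla^jh^{[k]}\|\lesssim2^{k(1-j/2)}$. If an algorithm makes fewer than $nT/2$ queries and outputs at most $1/\epsilon$ points, then with probability at least $7/8$ they all satisfy $\|\nabla h\|\ge1$.*

We next convert this into a least-squares problem with a small residual. Call smooth vector-valued maps $F_1,\dots,F_n$ *$\rho$-layered* if $F_i=\sum_kF_i^{[k]}$ and, for known scales $\varrho_k\in(0,1]$,

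$$
\|\nabla^jF_i^{[k]}\|\le\tfrac12\varrho_k^{2-j},\qquad\|\nabla^jF^{[k]}\|\le\min\{\varrho_k,\rho\}^2\varrho_k^{-j},\qquad0\le j\le3. \tag{4}
$$

The dimensions and the number of layers must be at most $\log^3(1/\epsilon)$.

**Lemma 2.** *Let $n,T$ be as in Lemma 1, and let $\rho\in(0,1]$ satisfy $\rho^3\sqrt n\le T$. There is a random $\rho$-layered family for which the last assertion of Lemma 1 holds with $\|\nabla h\|\ge1$ replaced by*

$$
\|\nabla F^\top F\|\gtrsim\rho^3\big/\min\{n^{1/4}T^{1/2},\,n^{1/6}T^{2/3}\}. \tag{5}
$$

Finally, we embed any such family into (1). The embedding uses a vector field $b_0(y)$, called the *drive*, of one of two types.

* A *reversible drive* is $b_0=\frac1{n'}\sum_{i\le n'}\nabla u_i$, where $\dim y\le\log^3(1/\epsilon)$ and the smooth functions $u_i$ satisfy $\|\nabla^ju_i\|\le\frac12$ for $0\le j\le3$.
* The *irreversible drive*, for $\eta>0$, is $b_0\equiv2\eta$ on $\mathbb R$, with $n'=1$.

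**Lemma 3.** *There is $\lambda\in[1/\Lambda,1/2]$ with the following property. Let $a\le1$ and $\rho^2=\lambda a\ge\epsilon^{1/4}$. Take a drive and a $\rho$-layered family, with $n,n'\le\lambda m$ powers of two. Then there is an instance satisfying Assumptions 1–3 with $\mu\ge1/\Lambda$, and with $\Xi\equiv0$ if the drive is reversible. Its parameter contains blocks $y,x^1,\dots,x^{\dim y}$, and:*

1. *The trajectory and rewards do not depend on the functions $u_i,F_i$. A state query can be answered with at most one query to one of these families.*
2. *If $(\theta,w)$ is $\epsilon$-stationary and $\|b_0(y)\|\ge a$, then $\|\nabla F(x^j)^\top F(x^j)\|\lesssim\sqrt\epsilon$ for some $j$. This remains true if $\nabla_y\mathcal L$ is omitted from the stationarity condition.*

## A Proof of Lemma 1

**Construction.** Put $D=\lceil20\log(1/\epsilon)\rceil$ and $R=2\sqrt D\ge4$. Fix smooth nonincreasing functions $\alpha,\beta,\zeta:[0,\infty)\to[0,1]$ such that:

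* $\alpha=1$ on $[0,1]$, and $\alpha>0$ exactly on $[0,2)$;
* $\beta=1$ exactly on $[0,2]$, and $\beta=0$ on $[3,\infty)$;
* $\zeta=1$ near $0$, $\zeta=0$ on $[4,\infty)$, and $\zeta'\le-1/4$ on $[1,3]$.

Take a complete binary tree with leaves at height $0$ and root at height $K$. The left and right children of $v$ are $v0$ and $v1$. Each node has a *key* $p_v\in\mathbb R^D$. For each of the $T$ left leaves, $p_v$ is the average of $\xi_{v,1},\dots,\xi_{v,n}\sim\mathcal N(0,nI)$. The other keys are $\mathcal N(0,I)$, and all draws are independent.

By Gaussian concentration, all $\|p_v\|\le R$ and all $\|\xi_{v,i}\|\le R\sqrt n$, except with probability at most $5nTe^{-D/2}\le5\epsilon^8$. The family in the lemma is conditioned on this event.

There is one block of variables $x_{k,s}\in\mathbb R^D$ for each height $k$ and side $s\in\{0,1\}$, with the root on side $0$. For a node $v$ of height $k$ and side $s$, set $X_v=2^{-k/2}x_{k,s}$ and $a_v=2^k$. Left leaves are the exception: for them, $X_v=X_*:=x_{0,0}/\kappa$ and $a_v=\kappa$. Define

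$$
\delta_v=\|X_v-p_v\|,\qquad\alpha_v=\alpha(\delta_v),\qquad\pi_v=\beta(\|X_v\|/R)\big(3R^2+\langle p_v,X_v\rangle\big)\in[0,6R^2].
$$

For a leaf, put $\beta_v=0$ and $\Gamma'_v=a_v\pi_v$. For other nodes, put

$$
\beta_v=\beta(\delta_v),\qquad\Gamma'_v=\Gamma_{v0}+\alpha_{v0}\big(\Gamma_{v1}+\alpha_{v1}a_v\pi_v\big).
$$

In both cases, with $C_k=6R^2(2k+1)2^k$, let

$$
\Gamma_v=6R^2a_v\zeta(\delta_v)+\beta_vC_k+(1-\beta_v)\Gamma'_v .
$$

Induction gives $0\le\Gamma'_v\le C_k$ and $0\le\Gamma_v\le C_k+6R^22^k$.

Choose a smooth $Q$ with $Q(u)=u^2/2$ for $u\le3R$, with $Q'\in[3R,4R]$ for $u\ge3R$, and with $Q'',Q'''=O(1)$. Set

$$
\Gamma=\Gamma_{\rm root}-\kappa(1-\kappa)Q(\|X_*\|),\qquad f(x)=\tfrac12\|x\|^2-\Gamma(x).
$$

**Step 1: if $\delta_{\rm root}>1$, then $\|\nabla f\|\ge1$.** Start at the root. While the current node $v$ is internal and $\delta_v>3$, move to $v0$ if $\delta_{v0}>1$. Otherwise move to $v1$ if $\delta_{v1}>1$, and otherwise stop. The final node $v$ has $\delta_v>1$.

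Vary only $X=X_v$. Every strict ancestor $u$ has $\alpha_u=\beta_u=0$, which removes its right sibling if it has one. Its left sibling, if it has one, has $\beta=1$ and so does not depend on $X$. The sibling of $v$ does not depend on $X$ either. Hence $\Gamma_{\rm root}=\text{const}+\Gamma_v+c_1\alpha_v$ with $c_1\ge0$. Since $\Gamma_v'\le C_k$, for $\|X\|\le3R$ we obtain

$$
a_v^{-1}\nabla_Xf=X-c_2\nabla\pi_v+c_3\frac{X-p_v}{\delta_v},\qquad c_2\in[0,1],\quad c_3\ge-6R^2\zeta'(\delta_v). \tag{6}
$$

The stopping rule gives $c_2=1$ when $\delta_v>3$. Also, $c_3=0$ when $\delta_v\ge4$. There are three cases.

* If $\delta_v\le3$, then $\nabla\pi_v=p_v$. The component of (6) along $X-p_v$ is at least $\frac32R^2-R$.
* If $\delta_v>3$ and $\|X\|\le2R$, then (6) equals $(1+c_3/\delta_v)(X-p_v)$.
* If $\|X\|>2R$, then $c_3=0$ and the radial derivative of $\pi_v$ is at most $R$. So the radial derivative of $f/a_v$ is at least $R$. This persists for $\|X\|>3R$ by the choice of $Q$.

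In all cases $\|\nabla_Xf\|\ge a_v$. Undoing the scaling gives $\|\nabla f\|\ge1$.

**Step 2: derivative bounds.** Define weights $\omega_{\rm root}=1$, $\omega_{v0}=\omega_v(1-\beta_v)$ and $\omega_{v1}=\omega_{v0}\alpha_{v0}$. Unrolling the recursion gives

$$
\Gamma_{\rm root}=\sum_v\omega_v\big[6R^2a_v\zeta(\delta_v)+C_k\beta_v+c_va_v\pi_v\big], \tag{7}
$$

where $c_v=1$ for leaves and $c_v=(1-\beta_v)\alpha_{v0}\alpha_{v1}$ otherwise.

Because $\alpha(1-\beta)\equiv0$, at most one node of each positive height has $\omega_v(1-\beta_v)\ne0$. So at most two nodes of each height have $\omega_v\ne0$. Wherever a weight vanishes, so do all its derivatives.

A term of height $k$ has size $\lesssim2^k$ and has $O(K)$ factors. Factors involving $X_*$ vary on scale $\kappa$. All others vary on scales at least $2^{(k-1)/2}$. The product rule therefore bounds the $j$-th derivative of the height-$k$ sum by $\Lambda T\kappa^{-j}$. The bound improves to $\Lambda2^{k(1-j/2)}$ if $\kappa=1$ or if no derivative falls on $X_*$. The weights of left leaves do not involve $X_*$.

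**Step 3: making the function bounded.** Double the dimension, and let $R'=\Lambda\sqrt T\ge3R$ with $\Lambda$ large. Take a fixed smooth periodic $q_0$ with $q_0'(u)=u$ on $[-3,3]$, $q_0'\ge3$ on $[3,5]$, and $q_0'(u+8)=-q_0'(u)$. Put $q(x)=R'^2\sum_lq_0(x_l/R')$.

Within distance $3R'$ of a point $c$ of the lattice $(8R'\mathbb Z)^{\dim x}$, the function $q$ equals a constant plus $\frac12\sum_l\pm(x_l-c_l)^2$. By a fixed rule, select a set $S_c$ of half the coordinates that share a sign $s_c$. Define

$$
h(x)=q(x)-\sum_cs_c\,\beta(\|x-c\|/R')^2\,\Gamma\big((x-c)_{S_c}\big).
$$

The summands have disjoint supports, outside which $\|\nabla h\|\ge3R'$.

Consider the shell $2R'\le\|x-c\|\le3R'$. In the coordinates other than $x_{0,0}$, the summand has gradient $\lesssim\sqrt T+T/R'$, which is at most $R'/2$. The same holds in all coordinates if $\|X_*\|>3R$. If instead $\|X_*\|\le3R$, the other coordinates of $x-c$ have norm at least $R'$. Either way $\|\nabla h\|\ge R'/2$.

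On $\|x-c\|\le2R'$, the gradient of $h$ in the coordinates $S_c$ is $s_c\nabla f$. Thus $\|\nabla h(x)\|<1$ forces $\delta_{\rm root}\le1$ at $(x-c)_{S_c}$, where $c$ is the nearest lattice point.

Near $c$, define

$$
A=\beta(\|x-c\|/R')\,\beta(\|X_*\|/R)\,X_*,\qquad B_i=-s_c\,\beta(\|x-c\|/R')\sum_{\text{left leaves }v}\omega_v\xi_{v,i},
$$

and set both to zero elsewhere. Then $\kappa\langle A,B\rangle$ is exactly the contribution to $h$ of the terms $\langle p_v,X_v\rangle$ of left leaves. Group the remaining terms by height into $h^{[k]}$, placing $q$ and the $Q$ term in $h^{[K]}$. Step 2 gives all the stated bounds, since the $Q$ term is absent when $\kappa=1$.

**Step 4: queries.** Order the nodes in post-order. In an idealized process, the *current* node is a left leaf, and the data of all earlier nodes are *released*. A query with index $i$ reveals $\xi_{v,i}$ for the current leaf $v$. After $\lceil n/2\rceil$ such queries, the next left leaf becomes current.

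Say that a point *hits* $u$ if $\delta_u\le4$ there. Suppose a query hits no unreleased node. Then $\alpha_u$, $\beta_u$ and $\zeta(\delta_u)$ vanish nearby for every unreleased $u$. For $u$ after the current leaf, the coefficient $\omega_uc_u$ in (7) contains $\alpha_{u^-}$, where $u^-$ is the predecessor of $u$, so it vanishes too. The answer is therefore determined by the released data and $\xi_{v,i}$. The idealized process always answers this way, and it agrees with the real process until the first hit.

In the idealized process, each unreleased key is conditionally Gaussian with covariance $\sigma^2I$, where $\sigma^2\ge1/2$. For $Z\sim\mathcal N(0,I)$ and any $z$,

$$
\Pr(\|Z+z\|^2\le32)\le e^{32}\,\mathbb Ee^{-\|Z+z\|^2}\le e^{32}3^{-D/2}.
$$

A union bound over nodes, queries and outputs shows that an unreleased node is hit with probability $O(\epsilon^6)$. After fewer than $nT/2$ queries the root is unreleased. Step 3 now gives the claim, and conditioning on the norm bounds changes the probability by $O(\epsilon^8)$. ∎

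## B Proof of Lemma 2

All functions from Lemma 1 are evaluated at $x/\ell$. It suffices to verify (4) up to a factor $\Lambda$, since we may then divide the $F_i$ by that factor. A query to the new family will need one query to the old one.

**Case $T\ge\sqrt n$.** Take $\kappa=1$ and $\ell=\rho n^{1/4}T^{-1/2}\le\rho$. Define the scalar maps

$$
F_i=\rho^2(C_1+h_i/T),
$$

where $C_1\lesssim1$ is chosen so that $F\ge\rho^2$. Assign scale $\rho$ to the constant and scale $\rho2^{(k-K)/2}\le\ell2^{k/2}$ to the layer $h^{[k]}$. The layer $\langle A,B_i\rangle$ has size $\lesssim\rho^2\sqrt n/T=\ell^2$, and we assign it scale $\ell$. This gives (4). Wherever $\|\nabla h\|\ge1$,

$$
\|F\nabla F\|\ge\frac{\rho^4}{T\ell}=\rho^3n^{-1/4}T^{-1/2}.
$$

**Case $T<\sqrt n$.** Take $\ell=\rho(\sqrt n/T)^{1/3}\in[\rho,1]$ and $\kappa=\rho/\ell$. We place the hidden directions in a cross term of $\|F\|^2$:

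$$
F_i=\rho^2\Big(\sqrt{C_1+T^{-1}\textstyle\sum_kh^{[k]}-C_2^2\|A\|^2},\ \ C_2A+\frac{\kappa B_i}{2C_2T}\Big).
$$

Choose $1\le C_2\lesssim1$ so that the gradient of $\|B\|^2$ has norm at most $2C_2^2$. Then choose $C_1\lesssim1$ so that the radicand is at least $1$.

By (3), the terms without $B_i$ form a layer of scale $\kappa\ell=\rho$. The term with $B_i$ varies on scale $\ell$ and has size $\lesssim\rho^2\kappa\sqrt n/T=\ell^2$, while its average has size $\lesssim\rho^2$. This gives (4). Finally,

$$
\|F\|^2=\rho^4\Big(C_1+\frac hT+\frac{\kappa^2\|B\|^2}{4C_2^2T^2}\Big).
$$

Wherever $\|\nabla h\|\ge1$, we get $\|\nabla F^\top F\|\ge\rho^4/(4T\ell)=\frac14\rho^3n^{-1/6}T^{-2/3}$.

In each case, the denominator obtained is the smaller of the two in (5). ∎

## C Proof of Lemma 3

In this proof, the factors $\Lambda$ do not depend on $\lambda$. We take $1/\lambda$ to be a sufficiently large power of $\log(1/\epsilon)$. Write $\sigma=\sqrt\epsilon\le\rho^4$ and $\mathsf Du=\langle w,\nabla_\theta u\rangle$.

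**Building blocks.** All rewards are zero. The trajectory consists of excursions from a hub state $o$ with $V_\theta(o)=0$, so transitions out of $o$ contribute nothing to (1).

Given a scalar function $u(\theta)$ and a unit-speed plane curve $c$, create two states with values $c_1(u)$ and $c_2(u)$. Visit each by an excursion $o\to s\to o$. Together they contribute

$$
-\langle c(u),c'(u)\rangle\,\mathsf Du-\tfrac12(\mathsf Du)^2
$$

to $\sum_i\mathcal L_i$, and nothing to $\Xi$. We use two curves.

* A *neutral feature* uses the unit circle and contributes $-\frac12(\mathsf Du)^2$.
* An *active feature* requires $|u|\le\frac12$ and contributes $-\frac12[\mathsf Du+(\mathsf Du)^2]$. Its curve has polar radius $p(u)=\sqrt{1+u}$ and angular velocity $\sqrt{1-p'(u)^2}/p(u)$.

For the irreversible drive, choose $\varphi$ with $\gamma\sin\varphi=-\eta$. Use two excursions $o\to s\to s'\to o$, with values $(\cos y,\cos(y+\varphi))$ and $(\sin y,\sin(y+\varphi))$. They contribute $-\frac12[2\eta w_y+2w_y^2]$ to $\sum_i\mathcal L_i$, and $-\eta$ to the $y$-coordinate of $m\Xi$.

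**The instance.** Every coordinate of $\theta$ is used as a neutral feature. For a reversible drive, the $u_i(y)$ are active features.

For each coordinate $y_j$, introduce a scalar $z_j$, a vector $x^j$ in the domain of $F$, and a vector $t^j$ with one entry per coordinate of $F$. We suppress the index $j$ on $x$ and $t$. Define

$$
\phi=\rho\sin\Big(\frac{y_j-z_j}\rho\Big)U(t),\qquad U(t)=U_0+\sum_lU_1(t_l),\qquad U_1'(s)=\frac{\rho^2\sin s}{\rho^2+\sin^2s}.
$$

The function $U_1$ is periodic with oscillation $O(\rho^2\log(2/\rho))$. We can therefore choose $U_0$ so that $\rho^2\le U\lesssim\rho^2$. Then $\|\nabla^p\phi\|\lesssim\rho^{3-p}$ for $0\le p\le3$. With $\tau_l=\operatorname{dist}(t_l,\pi\mathbb Z)$, we have

$$
|U_1'(t_l)|=\Theta(\min\{\tau_l,\rho^2/\tau_l\}),\qquad|U_1''(t_l)|=O(\min\{1,\rho^2/\tau_l^2\}). \tag{8}
$$

For each layer $k$ and coordinate $l$, put $S_k(s)=\varrho_k\tanh(\sin s/\varrho_k)$ and

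$$
\psi_{ikl}=S_k(t_l)F^{[k]}_{i,l}(x),\qquad\chi_{ikl}=S_k(t_l)\sqrt{\varrho_k^4-F^{[k]}_{i,l}(x)^2}.
$$

The features $\phi,\psi$ are active and the features $\chi$ are neutral. By (4), their derivatives up to order three are $\lesssim1$.

Group together the features that differ only in $i$, counting the irreversible drive as one group. There are $\lesssim1$ groups. Give every group the same number of copies, a power of two that is $\gtrsim m$, divided equally among its members. Spend any remaining transitions at the hub. Finally, divide all values by a common factor $\Lambda$ so that Assumption 1 holds.

We obtain $\mathcal L=-c_0E$ with $c_0\ge1/\Lambda$, where

$$
E=\|w\|^2+\langle b_0(y),w_y\rangle+w_y^\top\Sigma(y)w_y+\sum_j\big[\mathsf D\phi+(\mathsf D\phi)^2+P\big],
$$

$$
P=\mathsf D\Psi+\frac1n\sum_{i,k,l}\big[(\mathsf D\psi_{ikl})^2+(\mathsf D\chi_{ikl})^2\big],\qquad\Psi=\frac1n\sum_{i,k,l}\psi_{ikl},
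$$

and $0\preceq\Sigma\preceq2I$. Assumptions 2 and 3 and assertion 1 follow.

We have $|S_k'|+\varrho_k|S_k''|=O(\operatorname{sech}^2(\sin s/\varrho_k))$. Together with the bounds on averages in (4), this gives

$$
\|\nabla\Psi\|\lesssim\rho^2,\qquad\|\nabla^2\Psi\|\lesssim\rho,\qquad\|\nabla\partial_{t_l}\Psi\|\lesssim\rho^2/\tau_l,\qquad\|\nabla F\|\lesssim\rho. \tag{9}
$$

Now assume the hypotheses of assertion 2. Every partial gradient of $E$, except possibly that in $y$, is $\lesssim\sigma$. In particular $\|w\|\lesssim1$. Hence $|\mathsf D\phi|\lesssim\rho^2\le\lambda$, and so $1+2\mathsf D\phi\in[\frac12,\frac32]$.

**Step 1: one dual coordinate is large.** Fix $j$ and write $\nu=w_t$, $v=w_x$. The gradient in $(\nu,v)$ is

$$
2(I+\Sigma')(\nu,v)+(1+2\mathsf D\phi)\nabla_{t,x}\phi+\nabla\Psi,\qquad\Sigma'\succeq0.
$$

Hence $\|(\nu,v)\|\lesssim\rho^2$. The gradients in $w_{z_j}$ and $w_y$ likewise give

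$$
|w_{z_j}|\lesssim\rho^2,\qquad\|2(I+\Sigma)w_y+b_0(y)\|\lesssim\rho^2.
$$

Since $\|b_0(y)\|\ge\rho^2/\lambda$, there is an index $j$ for which $\omega:=w_{y_j}-w_{z_j}$ satisfies

$$
|\omega|\ge\rho^2/(\lambda\Lambda). \tag{10}
$$

Fix this $j$, and let $\vartheta=(y_j-z_j)/\rho$. Then $\mathsf D\phi=\omega U\cos\vartheta+\rho\sin\vartheta\,\langle\nu,\nabla U\rangle$. The derivative in $z_j$ yields

$$
|\omega|\,\rho\,|\sin\vartheta|\lesssim\sigma+\rho^2\|\nabla U\|. \tag{11}
$$

The right side is $\lesssim\rho^3$, so (10) implies $|\cos\vartheta|\ge\frac12$. The derivative in $t_l$ then yields

$$
|\omega\,U_1'(t_l)|\lesssim\sigma+\rho^3|\sin\vartheta|\,|U_1''(t_l)|+|\partial_{t_l}P|. \tag{12}
$$

**Step 2: every $t_l$ is close to $\pi\mathbb Z$.** Suppose $\tau_l\ge\rho$. The quadratic part of $P$ has $t_l$-derivative $\lesssim\rho^4$. By (8) and (9), the right side of (12) is then $\lesssim\rho^4/\tau_l$. This gives $|\omega|\lesssim\rho^2$, contradicting (10). Hence $\tau:=\max_l\tau_l<\rho$, and $\|\nabla U\|\lesssim\tau$.

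Let $\bar t$ be the nearest point to $t$ with entries in $\pi\mathbb Z$. At $\bar t_l$ we have $S_k=S_k''=0$ and $S_k'=e_l:=\cos\bar t_l\in\{\pm1\}$. Thus $\|\nabla_x\Psi\|\lesssim\rho\tau$, and $\|\nabla_x\psi_{ikl}\|,\|\nabla_x\chi_{ikl}\|\lesssim\tau$. The gradient in $v$ now gives $\|v\|\lesssim\rho\tau+\sigma$.

At the reference point $(\bar t,x,\nu,0)$, identically in $x$ and $\nu$,

$$
P=\sum_le_l\nu_lF_l(x)+c_*\|\nu\|^2,\qquad\nabla_tP=0,\qquad c_*:=\sum_k\varrho_k^4, \tag{13}
$$

where $F_l$ denotes the $l$-th coordinate of the average $F$.

On the segment joining this point to $(t,x,\nu,v)$, the Hessian of $P$ has primal block $\lesssim\rho^2$, mixed block $\lesssim\rho$, and dual block $\lesssim1$. Along the segment, $\nabla_{t,x}P$ therefore changes by $\lesssim\rho^2\tau+\sigma$, and $\nabla_\nu P$ changes by $\lesssim\rho\tau+\sigma$.

Apply (12) with $\tau_l=\tau$. By (10), (11) and (13), it becomes $|\omega|\tau\lesssim\sigma+\rho^2\tau$. Using (10) again gives $\rho^2\tau\lesssim\sigma$.

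**Step 3: conclusion.** The gradients in $x$ and $\nu$, together with (13) and $\|\nabla_t\phi\|\lesssim\rho\tau$, give

$$
\Big\|\sum_le_l\nu_l\nabla F_l(x)\Big\|\lesssim\sigma,\qquad|2(1+c_*)\nu_l+e_lF_l(x)|\lesssim\sigma/\rho .
$$

Substitute the second estimate into the first. Since $\|\nabla F\|\lesssim\rho$, we obtain $\|\nabla F^\top F\|\lesssim\sigma$. ∎

## D Proof of Theorem 1

We choose the two families for Lemma 3 and then combine them.

**The least-squares family.** Let $a\le1$ and $\rho^2=\lambda a\ge\epsilon^{1/4}$. Put $H=\rho^6/(\Lambda_1\epsilon)$. Choose $\Lambda_1\lesssim1$ so large that (5) exceeds the bound in Lemma 3 whenever

$$
\min\{n^{1/2}T,\ n^{1/3}T^{4/3}\}\le H. \tag{14}
$$

We have $H\ge1$ for small $\epsilon$. Let $n$, and then $T$, be the largest powers of two with

$$
n\le\min\{\lambda m,\ H/(4\rho^4),\ H^3\},\qquad T\le\max\{Hn^{-1/2},\ H^{3/4}n^{-1/4}\}.
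$$

The condition $n\le H^3$ ensures that $T\ge1$ exists, and $n\le H/(4\rho^4)$ gives $\rho^3\sqrt n\le T$. Condition (14) holds, and $nT\le\epsilon^{-3/2}$.

Since $\rho^{16}\ge\epsilon^2$, we have $H^3\gtrsim\rho^2/\epsilon$. Thus $n\gtrsim M_a$ and $nT\gtrsim N_2(a)$. Lemmas 2 and 3 now give the following statement.

$(\ast)$ *With fewer than $N_2(a)/\Lambda$ state queries, an algorithm outputs an $\epsilon$-stationary pair having $\|b_0(y)\|\ge a$ with probability at most $1/8$.*

**The term $N_0$.** Section D.2 gives $a_0\in[\epsilon^{1/4},\epsilon^{1/5}]$ with $N_1(a_0)=N_0\le N_2(a_0)\le2N_0$. Set $a=a_0/\lambda$.

Take an independent family $h_i$ from Lemma 1, with $\kappa=1$ and parameters $n',T'$ satisfying $\sqrt{n'}\le T'$. Define

$$
u_i(y)=\frac{h_i(y/\ell)}{\Lambda T'},\qquad\ell=(\sqrt{n'}/T')^{1/3}\le1 .
$$

Lemma 1 gives $|h_i|\lesssim T'$, $\|\nabla h_i\|\lesssim\sqrt{T'}+\sqrt{n'}$, and $\|\nabla^2h_i\|,\|\nabla^3h_i\|\lesssim\sqrt{n'}$. So the $u_i$ define a reversible drive. Wherever $\|\nabla h\|\ge1$, it satisfies $\|b_0\|\ge T'^{-2/3}n'^{-1/6}/\Lambda_2$ for some $\Lambda_2\lesssim1$.

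Put $\tilde a=\Lambda_2a\le\frac12$. Let $n'$, and then $T'$, be the largest powers of two with

$$
n'\le\min\{\lambda m,\tilde a^{-2}/4\},\qquad T'\le\tilde a^{-3/2}n'^{-1/4}.
$$

Then $\sqrt{n'}\le T'$ and $N_1(a_0)\lesssim n'T'\le\epsilon^{-2}$. By Lemma 1, an algorithm with fewer than $n'T'/2$ queries outputs a point with $\|b_0(y)\|<a$ with probability at most $1/8$.

Combined with $(\ast)$, fewer than $N_0/\Lambda$ queries give success probability at most $1/4$ on the random instance, and hence on some fixed instance. These instances have $\Xi\equiv0$, so they are admissible for every $\eta$.

**The term $N_2(\eta)$.** If $\eta<a_0/\lambda$, then $N_2(\eta)\lesssim N_0$, which is already covered. Otherwise use the irreversible drive with $a=\eta$. Then $\|b_0\|\ge a$ everywhere, and $(\ast)$ applies.

Lemma 4 below supplies the term $\min\{m,1/\epsilon\}$. The largest of the three terms is at least $N^\star/3$, which proves the first assertion.

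**One constraint.** Use the reversible drive with $n'=1$ and $u_1(y)=\frac12\sin y$, and impose $|y|\le1$. Then $|b_0|\ge\frac14$ at every feasible point. The projection affects only the $y$-coordinate of the gradient, which Lemma 3 does not use. So $(\ast)$ applies with $a=\frac14$, and $N_2(\frac14)=\Omega(\min\{\sqrt m/\epsilon,\epsilon^{-3/2}\})$. ∎

### D.1 Auxiliary Lemma

**Lemma 4.** *Under the hypotheses of Theorem 1, $\min\{m,1/\epsilon\}/\Lambda$ state queries are necessary, even when $\Xi\equiv0$.*

*Proof.* Let $d=1$ and let $\xi_1,\dots,\xi_n$ be independent uniform signs with average $\xi$. Use the building blocks of Appendix C, with active features $(\sin\theta+\xi_i\cos\theta)/4$ and neutral features $\theta$ and $(\sin\theta-\xi_i\cos\theta)/4$. Then

$$
E=\tfrac98w^2+\tfrac14w(\cos\theta-\xi\sin\theta).
$$

At an $\epsilon$-stationary pair, $|\sin(2\theta+2\arctan\xi)|\lesssim\sqrt\epsilon$. The output thus confines $\xi$ to at most two intervals of length $\lesssim\sqrt\epsilon$.

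After $n/2$ queries, the sum of the unseen signs takes each value with probability $O(n^{-1/2})$. The success probability is therefore at most $O(n^{-1/2})+\Lambda\sqrt{n\epsilon}$. This is below $1/2$ if $n$ is the largest power of two below $\min\{\lambda m,1/(\Lambda_3\epsilon)\}$, for a sufficiently large $\Lambda_3\lesssim1$. ∎

### D.2 Explicit Choice of $a_0$

Define $a_0$ by the following table.

| Range | $a_0$ | $M_{a_0}$ | $N_1(a_0)$ |
|---|---|---|---|
| $m\le\epsilon^{-2/5}$ | $m^{1/18}\epsilon^{2/9}$ | $m$ | $m^{2/3}\epsilon^{-1/3}$ |
| $\epsilon^{-2/5}\le m\le\epsilon^{-3/4}$ | $(\epsilon/m)^{1/7}$ | $m$ | $(m/\epsilon)^{3/7}$ |
| $m\ge\epsilon^{-3/4}$ | $\epsilon^{1/4}$ | $\epsilon^{-3/4}$ | $\epsilon^{-3/4}$ |

Substitution shows that the larger summand of $N_2(a_0)$ equals $N_1(a_0)=N_0$. It is the first summand in the first row, and the second summand in the other rows. In every row, $\epsilon^{1/4}\le a_0\le\epsilon^{1/5}$.

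## E Proof of Theorem 2

In this appendix, $\lesssim$ hides factors $C\mu^{-C}$ only. Let $Z_i=(b_i,G_i)$. Its derivatives up to order two are $\lesssim1$. Since $\nabla\mathcal L_i$ has degree at most two in $w$, we can recover $Z_i$ and $\nabla Z_i$ from $O(d^2)\lesssim1$ gradient calls. Lemma 5 in Section E.1 estimates their averages along a path.

We use the standard optimality conditions for trust-region steps. If $\Delta$ minimizes a quadratic $Q$ on $\|\Delta\|\le r$, then there is $\beta\ge0$ with $\nabla Q(\Delta)=-\beta\Delta$, $\nabla^2Q+\beta I\succeq0$ and $\beta(r-\|\Delta\|)=0$. Consequently,

$$
Q(0)-Q(\Delta)\ge\tfrac r2\|\nabla Q(\Delta)\|. \tag{15}
$$

Set $a=\max\{\eta,a_0\}$. We work on the event that all estimates are accurate. The algorithm aborts if it exceeds the step counts derived below.

**Phase 1.** Use Lemma 5 with $r=\sqrt a$ and $e=a$. At each step, move by the minimizer $\Delta$ of

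$$
Q(\Delta)=-\langle\hat b,\Delta\rangle-\tfrac12\langle\Delta,\widehat{\nabla b}\,\Delta\rangle\quad\text{on }\|\Delta\|\le r.
$$

Since $\|\Xi\|\le a$ and $\|\nabla^2\Xi\|\lesssim1$, Taylor expansion over a step of length $\sqrt a$ gives $\|\nabla\Xi\|\lesssim\sqrt a$. By (2), there is a known $\tau$ with $a\le\tau\lesssim a$ such that $\|\nabla Q(\Delta)-\nabla\Phi(\theta+\Delta)\|\le\tau$ on the ball.

If $\|\nabla Q(\Delta)\|\ge4\tau$, then (15) shows that $\Phi$ decreases by at least $\tau r\ge a^{3/2}$. As $|\Phi|\le2$, this happens at most $4a^{-3/2}$ times. Otherwise end the phase. The new point has $\|\nabla\Phi\|\le5\tau$, and hence $\|b\|\lesssim a$. By Lemma 5, the cost is

$$
\lesssim\log(2/\epsilon)\big(\min\{m,1/\epsilon\}+N_1(a)\big).
$$

**Phase 2.** Let $F=G^{-1/2}b$, so that $J=\frac12\|F\|^2$ and $\|F\|\lesssim a$ at the start. Use Lemma 5 with $r=c\sqrt\epsilon/a$ and $e=r\sqrt a$. Here $c\le1$ is a sufficiently small constant times a power of $\mu$, and the error bounds below are uniform in $c$. Since $a\ge\epsilon^{1/4}$, we have $r\le ca$.

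For small $c$, we have $\hat G\succeq\frac\mu2I$. The chain rule then gives estimates $\hat F,\hat A$ with

$$
\|\hat F-F\|\lesssim r\sqrt a,\qquad\|\hat A-\nabla F\|\lesssim r. \tag{16}
$$

Write $\operatorname{gain}(p,v)=\|p\|^2-\|p+v\|^2$. Suppose that $\langle p+v,v\rangle\le0$, and that

$$
\|p\|\lesssim a,\qquad\|p-p'\|\lesssim r\sqrt a,\qquad\|v-v'\|\lesssim r^2.
$$

Then $\operatorname{gain}(p,v)\ge\|v\|^2$, so Young's inequality gives

$$
\operatorname{gain}(p',v)\ge\tfrac12\operatorname{gain}(p,v)-2\|p-p'\|^2.
$$

Also $\|p'+v\|\lesssim a$. Hence, for a known $C_3\lesssim1$ with $C_3\ge1$,

$$
\operatorname{gain}(p',v')\ge\tfrac12\operatorname{gain}(p,v)-C_3ar^2. \tag{17}
$$

The condition $\langle p+v,v\rangle\le0$ holds whenever $v$ minimizes $\|p+v\|$ over a convex set containing $0$.

At each step, let $\Delta$ minimize $\|\hat F+\hat A\Delta\|$ on $\|\Delta\|\le r$. Take the step if $\operatorname{gain}(\hat F,\hat A\Delta)\ge4C_3ar^2$. Apply (17) with $p'=F(\theta)$ and $v'=F(\theta+\Delta)-F(\theta)$. It shows that $\|F\|^2$ decreases by at least $ar^2$. So $\|F\|\lesssim a$ throughout, and there are $\lesssim a/r^2$ steps. By Lemma 5, their cost is

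$$
\lesssim\log(2/\epsilon)\big(\min\{m,1/\epsilon\}+N_2(a)\big).
$$

**Final step.** When the test fails, compute fresh estimates $\tilde F,\tilde A$ with errors $\lesssim ar=c\sqrt\epsilon$. A full pass or plain sampling does this at cost $\lesssim\log(2/\epsilon)\min\{m,1/\epsilon\}$.

Let $\tilde\Delta$ minimize $\tilde Q(\Delta)=\frac12\|\tilde F+\tilde A\Delta\|^2$ on the same ball. Apply (17) with $(p,v)=(\tilde F,\tilde A\tilde\Delta)$ and $(p',v')=(\hat F,\hat A\tilde\Delta)$. The failed test gives $\operatorname{gain}(\tilde F,\tilde A\tilde\Delta)\le10C_3ar^2$. By (15), $\|\nabla\tilde Q(\tilde\Delta)\|\lesssim ar$. Moreover,

$$
\|\nabla J(\theta+\tilde\Delta)-\nabla\tilde Q(\tilde\Delta)\|\lesssim ar+r^2\lesssim ar .
$$

Output $\theta+\tilde\Delta$ together with an estimate of $w=G^{-1}b$ having error $\lesssim ar$, computed in the same way. Both partial gradients of $\mathcal L$ are then $\lesssim c\sqrt\epsilon$, so the pair is $\epsilon$-stationary for small $c$.

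Finally, Section D.2 gives $N_1(a)\le N_0$ and $N_2(a)\le2N_0+N_2(\eta)$. Each of the four estimation procedures can be made to fail with probability at most $1/12$. This proves the theorem. ∎

### E.1 Auxiliary Lemma

**Lemma 5.** *Let $r^2\le e\le r\le1$ and $M=\min\{m,e^{-2}\}$. Consider an adaptively chosen path of $S$ steps, each of length at most $r$. With probability at least $11/12$, one can estimate $Z$ with error $\lesssim e$ and $\nabla Z$ with error $\lesssim r$ at every point, using a number of gradient calls*

$$
\lesssim\log(2S)\Big(M+S\big(\sqrt M+M^{3/4}r/\sqrt e\big)\Big).
$$

*Proof.* Let $\iota=C\log(2dS)$ and $q=\lceil\min\{\sqrt M,M^{1/4}\sqrt e/r\}\rceil$. The minimum is at least $1$, and $qr\le2$.

Every $q$ steps, at an anchor $\bar\theta$, estimate $Z$ and $\nabla Z$ with error $\lesssim e$. Use a full pass if $M=m$, and $O(\iota M)$ samples otherwise. Call the resulting Jacobian estimate $\bar A$.

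For any other step $\theta\to\theta+\Delta$, draw a fresh uniform batch of size $k=\lceil\iota M/q\rceil$ and update

$$
\begin{aligned}
\widehat{\nabla Z}&\leftarrow\widehat{\nabla Z}+\operatorname{avg}_i\big[\nabla Z_i(\theta+\Delta)-\nabla Z_i(\theta)\big],\\
\hat Z&\leftarrow\hat Z+\bar A\Delta+\operatorname{avg}_i\big[Z_i(\theta+\Delta)-Z_i(\theta)-\nabla Z_i(\bar\theta)\Delta\big].
\end{aligned}
$$

The anchor errors contribute $\lesssim e(1+qr)\lesssim e$. The remaining errors are martingales with at most $qk$ increments, bounded by $\lesssim r/k$ and $\lesssim qr^2/k$, respectively.

Apply Azuma's inequality to each entry and take a union bound over entries and steps. The two errors are $\lesssim qr/\sqrt M\lesssim r$ and $\lesssim q^2r^2/\sqrt M\lesssim e$. The total cost is $\lesssim\iota(M+SM/q)$, as claimed. ∎
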